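# The Price of Short Logs in Warm-Starting a Population of Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A warm start for Thompson sampling is usually chosen from logs of earlier tasks, and these logs may be shorter than the deployment. We determine how many logged tasks of length $L$ are needed to compete with the best of $A$ given priors over a horizon $T$, in the worst case over priors and populations of $A$-armed Bernoulli bandits. Fix $\varepsilon>0$, let $A$ be large with $\log T\le A\le T$, and ask for excess regret below a sufficiently small constant times $\sqrt{AT}$. Without deployment shift, $O(T\log A)$ tasks suffice when $L=T$. When $C\sqrt{AT}\le L\le(1-\varepsilon)T$, the number needed is $\exp(\Theta(AT/L))$. When $A\le L\le c\sqrt{AT}$, no number suffices. The lower bounds allow adaptive logging and arbitrary output policies. For the distributionally robust objective of Mukherjee et al. (2026), an $e^{\Omega(A)}$ lower bound holds at all Kullback–Leibler radii, and the upper bound holds under composition shift.

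## 1 Introduction

A recommender system or an adaptive trial often runs a short pilot on many users and then serves each new user for much longer. The pilot is used to choose the prior from which a bandit algorithm starts. This raises a design question: can a large number of short episodes replace a smaller number of long ones?

Mukherjee et al. (2026) choose the prior by minimizing worst-case regret over nested Kullback–Leibler (KL) balls. They bound the excess regret by a proxy error plus a term of order $n^{-1/2}$ in the number $n$ of historical tasks. Their balls are centred at references fitted to the logs, so the length of the logs does not enter the bound. We ask how far such a guarantee can be strengthened to one about the population that produced the logs.

The answer is governed by the number of arms. If the logs fall short of the horizon by any fixed fraction, the worst case requires exponentially many tasks in $A$. This remains true when the population is known to be one of at most $A$ possibilities. As the logs get shorter, the exponent grows like $AT/L$, until learning becomes impossible at length of order $\sqrt{AT}$.

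Meta-learning guarantees such as those of Kveton et al. (2021) and Simchowitz et al. (2021) avoid this obstacle through parametric populations. The closest nonparametric results concern coins. From $n$ coins tossed $L$ times each, the distribution of biases can be recovered to Wasserstein error of order $\max\{1/L,1/\sqrt{L\log n}\}$, for $L$ up to a small power of $n$ (Tian et al., 2017; Vinayak et al., 2019). Equating this error with $T^{-1/2}$ suggests a reachable horizon of $L\min\{L,\log n\}$ for one coin. That calculation does not give the dependence on $A$ or the jump at $L=T$. It also ignores two features of bandits: pulls are adaptive, and reading an informative arm costs regret.

**Contributions.**

- **A jump at full length.** For large $A$ with $\log T\le A\le T$, logs of length $(1-\varepsilon)T$ can leave excess regret of order $\varepsilon^2\sqrt{AT}$ unless $n\ge\exp(c\varepsilon^6A)$. This holds at all KL radii.
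- **A limit on extrapolation.** For $3\le A\le L$ and $T$ far beyond $L(1+\min\{L,\log n\}/A)$, every procedure has worst-case regret of order $\sqrt{AT}$ on a family of populations whose best warm starts have regret $o(\sqrt{AT})$.
- **A matching estimator.** Non-adaptive logs attain the exponent $AT/L$ up to a constant factor when $A\ge\log T$, also under composition shift.

Section 2 defines the problem. Section 3 describes the hard populations, and Section 4 develops the estimator. Section 5 states the bounds, and Section 6 lists their limitations. Appendix A credits the techniques we build on, and Appendix B contains the proofs.

## 2 Problem Setting

A task is a vector $\vartheta\in[0,1]^A$ of Bernoulli means, with $\vartheta^\star:=\max_a\vartheta_a$. A policy $\rho$ chooses arms $A_t$ adaptively, possibly at random, and observes rewards $Y_t$. We call a reward of $0$ a failure. Regret is

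$$\mathrm{BR}_T(\vartheta;\rho):=T\vartheta^\star-\mathbb E\sum_{t=1}^TY_t,\qquad \mathrm{BR}_T(Q;\rho):=\mathbb E_{\vartheta\sim Q}\,\mathrm{BR}_T(\vartheta;\rho).$$

A warm start $\pi_\varphi$ is a prior on $[0,1]^A$, and we identify it with exact Thompson sampling from that prior. The candidates form a finite list indexed by $\varphi\in\Phi$.

The population has unknown subgroup distributions $P_1,\dots,P_M$ and known weights $\mathbf w^0$. For radii $\delta_m,\delta_w\ge0$, the objective of Mukherjee et al. (2026), centred at this population, is

$$c_m(\rho):=\sup_{D_{\rm KL}(Q\|P_m)\le\delta_m}\mathrm{BR}_T(Q;\rho),\qquad V(\rho):=\sup_{D_{\rm KL}(\mathbf w\|\mathbf w^0)\le\delta_w}\sum_m w_mc_m(\rho).$$

Composition shift is the case in which every $\delta_m$ is zero.

An **$(n,L)$-procedure** knows the candidates, the horizon and the radii. It receives $n$ independent tasks from each subgroup and makes at most $L$ pulls on each, with arbitrary adaptivity within and across tasks. It then returns a policy $\widehat\rho$, which need not be a warm start. Its **excess regret** is

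$$\mathbb E\,V(\widehat\rho)-\min_{\varphi\in\Phi}V(\pi_\varphi).$$

The natural scale is $\sqrt{AT}$. The MOSS policy uses no logs and has regret at most $49\sqrt{AT}$ on every task (Audibert and Bubeck, 2009).

We write $\mathrm{TV}_L(P,Q)$ for the largest total variation distance, over $L$-round policies, between the laws of the history when the task is drawn from $P$ and from $Q$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants such as $C_\eta$ depend only on their subscript.

## 3 Statistical Model of the Hard Populations

Both lower bounds encode the identity of a good arm in the means of other arms. Section 3.1 bounds the regret of a procedure that cannot learn the encoding. Section 3.2 builds a warm start that uses it.

### 3.1 Signal Arms and Answer Arms

Set aside $d$ *signal arms* and $B$ *answer arms*, the latter indexed by $\mathbb Z_B$. Fix a level $b\in[1/2,5/8]$, a gap $\Delta\in(0,1/8]$, and distributions $\mu_j$ on $[0,1]^d$ for $j\in\mathbb Z_B$. For $u\in\mathbb Z_B$, the single-subgroup population $P^u$ generates a task as follows.

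1. Draw a uniform label $j\in\mathbb Z_B$.
2. Draw the signal means from $\mu_j$.
3. Give answer arm $j+u$ mean $b+\Delta$, and all remaining arms mean $b$.

The only unknown is $u$.

**Lemma 1 (Regret when the label is hidden).** *Suppose that under each $\mu_j$ the probability that some signal mean exceeds $b$ is at most $p$. Suppose also that one distribution $\mu$ satisfies $\mathrm{TV}_L(\mu_j,\mu)\le\tau$ for all $j$. Then for every $(n,L)$-procedure there is a $u$ such that, with logs from $P^u$,*

$$\mathbb E\,\mathrm{BR}_T(P^u;\widehat\rho)\ge\Delta T\Big(1-p-\frac1B-2\Delta\sqrt{T/B}-n\tau\Big).$$

### 3.2 A Warm Start That Reads the Signal

Thompson sampling never pulls an arm that its prior rules out as optimal. A few extra atoms remove this restriction for a prescribed period.

**Lemma 2 (Reading policies).** *Let $r\ge1$ be an integer. Let $\nu$ be finitely supported on tasks in $(0,1)^A$ whose best arm $a^\star$ is unique and is an answer arm. There is a policy $\rho_{r,\nu}$ with the following properties.*

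1. *It first pulls each signal arm until that arm's $r$-th failure, by a rule that does not depend on $\nu$. After this reading phase ends, at round $\sigma$, it acts as Thompson sampling with prior $\nu$.*
2. *Its regret at horizon $T$ is a limit of regrets of finitely supported warm starts, uniformly over tasks.*
3. *If $\vartheta\sim\nu$ and $\widehat a$ is any guess based on the reading phase, then for every $t$,*
$$\mathbb P(\sigma<t,\ A_t\ne a^\star)\le2\,\mathbb P(\sigma<t,\ \widehat a\ne a^\star).$$

## 4 Evaluation of a Warm Start from Short Logs

The expected reward of an $N$-round policy is a polynomial of degree at most $N$ in $\vartheta$. Section 4.1 shows that its effective degree is of order $\sqrt{AN}$, however the policy adapts. Section 4.2 turns this fact into an estimator.

### 4.1 The Effective Degree of an Adaptive Policy

For $k\in\mathbb N_0^A$, write $|k|:=\sum_ak_a$. Norms of polynomials are suprema over the unit cube.

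**Lemma 3 (Polynomial decomposition).** *Let $N\ge A$ and $s:=\lceil\sqrt{N/A}\rceil$. Let $g(\vartheta)$ be the expectation of a $[-1,1]$-valued function of the history of an $N$-round policy. Then $g$ is a finite sum $\sum_{k\in\mathbb N_0^A}g_k$ of real polynomials with*

$$\deg_{\vartheta_a}g_k\le(k_a+2)s,\qquad \|g_k\|\le3^Ae^{-|k|^2/(2A)}.$$

*For every $U\ge10A$,*

$$\sum_{|k|>U}\|g_k\|\le e^{-U^2/(4A)}.\tag{1}$$

*Consequently, if $L\ge A$ and $P,Q$ have equal moments up to total degree $D$, then*

$$\mathrm{TV}_L(P,Q)=0\ \text{ if }D\ge L,\qquad \mathrm{TV}_L(P,Q)\le e^{-D^2/(36L)}\ \text{ if }D\ge30\sqrt{AL}.\tag{2}$$

We apply the lemma to the deployed policy for the upper bound, and to the logging policy for the lower bound.

### 4.2 Unbiased Estimators of the Pieces

**Lemma 4 (Bounded unbiased estimators).** *Let $f$ be a real polynomial of degree at most $D$ with $|f|\le1$ on $[0,1]$, and let $N\ge2D\ge2$. There are numbers $\beta_0,\dots,\beta_N$, linear in $f$, such that $|\beta_i|\le3e^{2D^2/N}$ and $\mathbb E\,\beta_S=f(x)$ whenever $S\sim\mathrm{Bin}(N,x)$.*

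For each logged task, our estimator draws $k$ uniformly from $\{|k|\le U\}$ and allocates pulls in proportion to $k_a+2$. It estimates $g_k$ by applying Lemma 4 in each coordinate, and multiplies by the number of possible indices. The same logs serve every candidate.

## 5 Finite-Sample Analysis

Theorem 1 treats logs that are almost as long as the deployment, and Theorem 2 treats much shorter logs. Theorem 3 analyses the estimator of Section 4.

**Theorem 1 (Any fixed shortfall has an exponential price).** *For every $\varepsilon\in(0,1)$ there is an $A_\varepsilon$ with the following property. Suppose*

$$\max\{A_\varepsilon,\log T\}\le A\le T,\qquad L\le(1-\varepsilon)T,\qquad n\le\exp(c\varepsilon^6A).$$

*Then there are at most $A$ candidate warm starts and at most $A$ single-subgroup populations such that, for any radii, every $(n,L)$-procedure has excess regret at least $c\varepsilon^2\sqrt{AT}$ on one of these populations.*

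Appendix B.4 proves Theorem 1. The signal is a random code whose rate lies between what $L$ adaptive pulls can reveal and what the warm start can read before the horizon.

**Theorem 2 (The limit of extrapolation).** *Let $3\le A\le L$, and define*

$$T_\star:=L\Big(1+\frac{\min\{L,\log n\}}{A}\Big).$$

*If $T\ge CT_\star$, there are at most $A$ single-subgroup populations $P^u$ and warm starts $\pi_u$ with*

$$\mathrm{BR}_T(P^u;\pi_u)\le C\,(T_\star/T)^{1/8}\sqrt{AT}\quad\text{for all }u,$$

*whereas every $(n,L)$-procedure has $\mathbb E\,\mathrm{BR}_T(P^u;\widehat\rho)\ge\sqrt{AT}/320$ for some $u$.*

Appendix B.5 proves Theorem 2. On this family, the logs improve on the guarantee of MOSS by at most a constant factor. The right prior improves on it by a factor that diverges with $T/T_\star$.

**Theorem 3 (Learning from short logs).** *Let $2\le A\le L\le T$ and $\eta\in(0,1)$, and put $\bar A:=A+\log T$. Let every $\delta_m$ be zero and let $\delta_w$ be arbitrary. Suppose*

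$$L\ge C_\eta\sqrt{\bar AT},\qquad n\ge\exp\big(C_\eta\bar AT/L\big)\log(2M|\Phi|).$$

*Then some $(n,L)$-procedure returns a candidate with excess regret at most $\eta\sqrt{AT}$ on every population. Its logging is non-adaptive and does not depend on the candidates.*

Appendix B.6 proves Theorem 3 and the following consequence. Take one subgroup and zero radii. Let $n^\star$ be the least $n$ such that, for every list of at most $A$ candidates, some $(n,L)$-procedure has excess regret at most $\eta\sqrt{AT}$ on all populations.

**Corollary 1 (Three regimes).** *Fix $\varepsilon\in(0,1)$ and then a sufficiently small $\eta>0$. If $\max\{A_\varepsilon,\log T\}\le A\le T$, then*

$$n^\star=\begin{cases}O(T\log A)&\text{if }L=T,\\ \exp(\Theta(AT/L))&\text{if }C_\eta\sqrt{AT}\le L\le(1-\varepsilon)T,\\ \infty&\text{if }A\le L\le c\sqrt{AT},\end{cases}$$

*where the implied constants depend only on $\varepsilon$ and $\eta$.*

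**When longer logs pay.** Take $T=A^3$. Full-length logs require polynomially many tasks. Logs that are one percent shorter require $e^{\Theta(A)}$ tasks, and logs of length $A^{5/2}$ require $e^{\Theta(A^{3/2})}$. Logs of length $cA^2$ never suffice, although they allow order $A$ pulls of every arm.

## 6 Conclusion and Limitations

For general Bernoulli populations and candidate priors, a polynomial sample bound about the true population needs logs of essentially full length. In the range of Corollary 1, shorter logs can be compensated by $\exp(\Theta(AT/L))$ tasks, down to a length of order $\sqrt{AT}$.

The hard populations have many atoms, and the hard priors are correlated and have very unequal weights. We prove no lower bound for product-Beta candidates. The upper bound does not cover positive within-subgroup radii, and neither does the guarantee for $\pi_u$ in Theorem 2. For $A<\log T$, a factor of order $(\log T)/A$ separates the exponents of Theorems 2 and 3.

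## A Extended Related Work

Moment matching for short Bernoulli samples is central to Tian et al. (2017), who also give a multivariate upper bound, and to Vinayak et al. (2019). Lemma 4 is a variant of Lemma 4.4 in the latter paper. It has no prefactor $N+1$, which matters because we apply it in $A$ coordinates. Extrapolation by a factor $\log n$ is familiar from species estimation (Orlitsky et al., 2016). Kwon et al. (2022) use moments to learn near-optimal policies for mixtures of few bandit tasks from full-length episodes.

Suboptimal arms that reveal the best arm appear in Russo and Van Roy (2018), and Lemma 1 uses the change of measure of Auer et al. (2002). Theorem 1 adapts wiretap coding (Wyner, 1975) and high-probability soft covering (Cuff, 2016) to an observer who pulls arms adaptively.

Theorem 2 follows the view of moment matching as secret sharing in Bogdanov et al. (2016). Its composition of two moment-matching constructions and its polynomial reweighting are ideas from approximate-degree lower bounds (Sherstov, 2012, 2013). Here the reweighting keeps all signal arms near the answer level at once, so that reading them costs little regret.

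## B Proofs

### B.1 The Signal Model

**Proof of Lemma 1.**

*Step 1: a fixed policy.* Fix signal means that are all at most $b$. Let $\mathbb E_i$ refer to the task with answer arm $i$ raised, and $\mathbb E_\varnothing$ to the task with none raised. Let $N_i$ count the pulls of arm $i$. The Bernoulli divergence from $b$ to $b+\Delta$ is at most $8\Delta^2$. The chain rule and Pinsker's inequality give

$$\mathbb E_iN_i\le\mathbb E_\varnothing N_i+2T\Delta\sqrt{\mathbb E_\varnothing N_i}.$$

By concavity, the average over $i$ is at most $T/B+2T\Delta\sqrt{T/B}$.

Let $\ell_u(\rho)$ be the expectation under $P^u$ of $\Delta(T-N_{j+u})$ times the indicator that all signal means are at most $b$. Then $0\le\ell_u(\rho)\le\Delta T$ and $\ell_u(\rho)\le\mathrm{BR}_T(P^u;\rho)$. For uniform $u$, the raised arm is uniform and independent of the signal. Hence every $\rho$ satisfies

$$\frac1B\sum_u\ell_u(\rho)\ge\Delta T\big(1-p-1/B-2\Delta\sqrt{T/B}\big).$$

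*Step 2: the logs.* Replacing every $\mu_j$ by $\mu$ gives a population $\bar P$ that does not depend on $u$. Conditioning on $j$ and on the reward sequences of the non-signal arms shows that $\mathrm{TV}_L(P^u,\bar P)\le\tau$.

Change the law of the $n$ logged tasks from $P^u$ to $\bar P$, one task at a time. Given its random seed and the reward sequences of all other tasks, the procedure is a policy with at most $L$ pulls on the changed task. The law of $\widehat\rho$ therefore moves by at most $n\tau$ in total variation, and $\mathbb E\,\ell_u(\widehat\rho)$ moves by at most $n\tau\Delta T$. Apply Step 1 to the output under $\bar P$. □

**Proof of Lemma 2.** Let $\lambda\in(0,1/2)$. For each signal arm $a$, take the task with mean $1-\lambda$ on arm $a$ and mean $1/2$ elsewhere. Add these $d$ tasks to $\nu$, each with mass $\lambda^{1/2-r}$, and normalize.

Consider a history of length $t$ with $s_a$ successes and $f_a$ failures on arm $a$. The unnormalized posterior mass of the atom for $a$ is

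$$\lambda^{1/2-r+f_a}(1-\lambda)^{s_a}2^{-(t-s_a-f_a)}.$$

The mass of the part coming from $\nu$ is positive and does not depend on $\lambda$.

Let $\lambda\downarrow0$. If some signal arm has $f_a<r$, the limiting rule pulls a signal arm with fewest failures, with probability proportional to $2^{s_a}$. Otherwise it is Thompson sampling with prior $\nu$. This defines $\rho_{r,\nu}$ and gives property 1. There are finitely many histories of length at most $T$, which gives property 2.

On $\{\sigma<t\}$, the arms $A_t$ and $a^\star$ have the same conditional law given the past. If they differ, at least one of them differs from $\widehat a$. This gives property 3. □

### B.2 Polynomial Decomposition

**Proof of Lemma 3.**

*Step 1: growth at complex angles.* Substitute $\vartheta_a=\cos^2(\xi_a/2)$ in $g$. The result is a real trigonometric polynomial $G(\xi)$, even in each variable. For complex $\xi_a$,

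$$|\vartheta_a|+|1-\vartheta_a|=\cosh(\operatorname{Im}\xi_a).$$

The conditional value $v$ of a history $h$ satisfies the polynomial identity

$$v(h)=\sum_a\rho(a\mid h)\big[\vartheta_av(h,a,1)+(1-\vartheta_a)v(h,a,0)\big].$$

Backward induction therefore gives

$$|G(\xi)|\le(\cosh y)^N\le e^{Ny^2/2}\qquad\text{whenever }\max_a|\operatorname{Im}\xi_a|\le y.\tag{3}$$

*Step 2: frequency blocks.* For $j\in\mathbb Z$, let $\chi_j(\omega):=(1-|\omega/s-j|)_+$. These functions sum to one. As a Fourier multiplier, $\chi_j$ is convolution with a modulated Fejér kernel, so it does not increase the supremum norm. The same holds for $e^{-y|\omega-\omega_0|}$ with $y\ge0$ and $\omega_0\in\mathbb Z$, by the Poisson kernel.

For $j\in\mathbb Z^A$, let $G_j$ be the result of applying $\prod_a\chi_{j_a}(\omega_a)$ to $G$. Put $k_a:=(|j_a|-1)_+$. Shift each $\xi_a$ by $-\mathrm i y\operatorname{sgn}(j_a)$, so that the shifted function obeys (3). If $j_a\ge1$, the shift multiplies frequency $\omega_a$ by $e^{y\omega_a}$. We undo it and select the block with the multiplier

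$$\chi_{j_a}(\omega_a)e^{-y\omega_a}=e^{-ysk_a}\,\chi_{j_a}(\omega_a)\,e^{-y|\omega_a-sk_a|},$$

whose norm is at most $e^{-ysk_a}$. Negative $j_a$ are symmetric, and $j_a=0$ involves no shift. Taking $y=s|k|/N$ gives

$$\sup_{\xi\in\mathbb R^A}|G_j(\xi)|\le e^{Ny^2/2-ys|k|}\le e^{-|k|^2/(2A)}.$$

Let $g_k$ be the sum of the at most $3^A$ blocks with a given $k$. It is real and even in each angle, with frequencies $|\omega_a|\le(k_a+2)s$. It is therefore a polynomial in $\vartheta$ with the stated degrees and norm.

*Step 3: the tail.* At most $2^{l+A}$ indices have $|k|=l$. For $l\ge10A$,

$$6^A2^le^{-l^2/(2A)}\le e^{-l}e^{-l^2/(4A)}.$$

Summing over $l>U$ proves (1).

*Step 4: equal moments.* The probability of an $L$-round history has degree at most $L$, which gives the first part of (2). For the second, take $N=L$ and $U=\frac D3\sqrt{A/L}\ge10A$. Since $s\le2\sqrt{L/A}$, pieces with $|k|\le U$ have total degree at most $(U+2A)s\le D$. Their expectations under $P$ and $Q$ agree, so (1) gives $|\mathbb E_Pg-\mathbb E_Qg|\le2e^{-D^2/(36L)}$. Total variation is half the supremum of this difference. □

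### B.3 Bounded Unbiased Estimators

**Proof of Lemma 4.** Let $\beta_i$ be the coefficients of $f$ in the Bernstein basis of degree $N$. They are linear in $f$ and give an unbiased estimator. The cases $i=0,N$ follow from $\beta_0=f(0)$ and $\beta_N=f(1)$.

For $0<i<N$, put $x=i/N$, $v=Nx(1-x)$ and $z(t)=1-x+xe^{\mathrm it}$. Extracting a Fourier coefficient gives

$$\beta_i\binom Nix^i(1-x)^{N-i}=\frac1{2\pi}\int_{-\pi}^{\pi}z(t)^N f\Big(\frac{xe^{\mathrm it}}{z(t)}\Big)e^{-\mathrm i\,it}\,dt.$$

Where $z\neq0$, define $y\ge0$ by $\cosh y=1/|z|$. The argument $w$ of $f$ satisfies $|w|+|1-w|=\cosh y$. Bernstein's growth inequality on this ellipse gives $|f(w)|\le e^{Dy}$.

For $0\le a\le1$, the supremum of $ay-\log\cosh y$ is the divergence of $\mathrm{Ber}((1+a)/2)$ from $\mathrm{Ber}(1/2)$, which is at most $a^2$. With $a=2D/N$, we obtain $|z|^{N/2}|f(w)|\le e^{2D^2/N}$.

Also $|z|^2=1-4x(1-x)\sin^2(t/2)$, so $|z|^{N/2}\le e^{-vt^2/\pi^2}$. The right-hand side of the Fourier identity thus has modulus at most $\frac12\sqrt{\pi/v}\,e^{2D^2/N}$. Finally,

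$$\binom Nix^i(1-x)^{N-i}\ge(8v)^{-1/2}$$

(MacWilliams and Sloane, 1977, Chapter 10). Hence $|\beta_i|\le\sqrt{2\pi}\,e^{2D^2/N}$. □

### B.4 Almost Full-Length Logs

**Proof of Theorem 1.** Throughout, $A$ is large in terms of $\varepsilon$.

*Step 1: construction.* With $c_0\le1/8$ a small absolute constant, set

$$\zeta=\frac{\varepsilon}{10},\quad d=\lfloor\zeta A/2\rfloor,\quad B=A-d,\quad \Delta=\frac{\zeta}{16}\sqrt{\frac BT},\quad \gamma=c_0\zeta\Delta,\quad b=\frac{1+\gamma}2.$$

A word $x\in\{\pm1\}^d$ specifies signal means $(1+\gamma x_a)/2\le b$. Let $\kappa\in[\gamma^2/2,\gamma^2]$ be the divergence of $\mathrm{Ber}(b)$ from $\mathrm{Ber}(1/2)$, and put $R=\kappa T$. Then $c\zeta^4A\le R\le T$.

For each label $j$, draw a list of $K=\lceil e^{(1-8\zeta)R}\rceil$ independent uniform words. Let $\mu_j$ be the signal law of a uniform entry of this list. Let $\mu$ be the signal law of a uniform word.

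Write $\mathbb E_\circ$ for expectation when all signal means are $1/2$. Relative to that law, $t$ signal pulls under word $x$ have likelihood ratio

$$\Lambda_x=\prod_{l\le t}\big(1+\gamma x_{A_l}(2Y_l-1)\big).$$

Under $x$ and any policy, the logarithms of these factors are i.i.d. with mean $\kappa$ and range at most $3\gamma$. The maximal Hoeffding inequality gives

$$\mathbb P_x\Big(\max_{t\le T}|\log\Lambda_x-\kappa t|\ge\zeta R\Big)\le2e^{-\zeta^2R/9}.\tag{4}$$

*Step 2: the logs hide the label.* Put $R_0=(1-9\zeta)R$ and $\tau_0=e^{-\zeta R/4}$. For a history $h$ of length $L$, let $X_x(h)=\Lambda_x(h)\mathbf 1\{\Lambda_x(h)\le e^{R_0}\}$. Let $\bar X(h)$ be its average over all words.

The mean of $K$ i.i.d. copies of a non-negative variable $X$ falls below $\mathbb EX-z$ with probability at most $\exp(-Kz^2/(2\mathbb EX^2))$ (Maurer, 2003). Take $z=\tau_0(\bar X+1)$, and use $\mathbb EX^2\le e^{R_0}\bar X$ and $z^2\ge4\tau_0^2\bar X$. Except with probability $\exp(-2e^{\zeta R/2})$,

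$$\frac1K\sum_{x\in\text{list }j}\Lambda_x(h)\ge\bar X(h)-\tau_0\big(\bar X(h)+1\big).\tag{5}$$

Both sides depend on $h$ only through its success and failure counts. There are at most $(L+1)^{2d}=e^{O(A^2)}$ count vectors, since $\log T\le A$. With probability at least $3/4$, inequality (5) therefore holds for all $j$ and $h$.

On this event, let $\bar\Lambda$ be the average of $\Lambda_x$ over all words. For any logging policy, the total variation distance between the histories under $\mu$ and $\mu_j$ is at most

$$\mathbb E_\circ[\bar\Lambda-\bar X]+\tau_0\,\mathbb E_\circ[\bar X+1].$$

The first term is the average of $\mathbb P_x(\Lambda_x>e^{R_0})$. Since $\kappa L\le(1-10\zeta)R$, inequality (4) gives

$$\mathrm{TV}_L(\mu_j,\mu)\le2e^{-\zeta^2R/9}+2\tau_0.\tag{6}$$

*Step 3: the reading phase ends in time.* Since $2d\le\zeta T$, there is an integer $r\ge1$ with $(1-3\zeta)T\le2rd\le(1-2\zeta)T$. For the analysis, run the reading phase to completion and then continue to pull a fixed signal arm. Its end $\sigma$ is the time of the $rd$-th failure.

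Each pull fails with conditional probability within $\gamma/2\le\zeta/4$ of $1/2$. By the maximal Azuma–Hoeffding inequality, the number of failures stays within $\zeta T/2$ of $t/2$ for all $t\le T$, except with probability $2e^{-\zeta^2T/8}$. In that case

$$(1-4\zeta)T\le\sigma\le(1-\zeta)T.$$

If the event in (4) also does not occur, the true word has $\Lambda_x\ge e^{(1-5\zeta)R}$ at time $\sigma$.

*Step 4: the reading phase reveals the label.* The data of arm $a$ consist of $r$ independent runs of successes, each ended by a failure. Under $x$, the expected contribution of one run to $\Lambda_{x'}$ is a geometric series with sum

$$\frac{(1-\gamma x_a)(1-\gamma x_a')}{2-(1+\gamma x_a)(1+\gamma x_a')}\le\exp\big(2\gamma^2x_ax_a'+C\gamma^3\big).$$

The completed data of different arms are independent. For an independent uniform word $x'$, it follows that at time $\sigma$

$$\mathbb E\Lambda_{x'}\le\big(\cosh(2r\gamma^2)\,e^{Cr\gamma^3}\big)^d\le\exp\big(rd\gamma^2(2r\gamma^2+C\gamma)\big)\le e^{\zeta R}.$$

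The last step uses $rd\gamma^2\le R$, $2r\gamma^2\le4c_0^2\zeta^3$ and $\gamma\le c_0\zeta^2$.

Let the decoder return the label of any list entry with $\Lambda_{x'}\ge e^{(1-5\zeta)R}$. By Markov's inequality, an entry other than the true one qualifies with probability at most $BKe^{-(1-6\zeta)R}\le2Ae^{-2\zeta R}$. Averaged over the lists and the task, the probability of a decoding error or of $\sigma>(1-\zeta)T$ is therefore at most $5e^{-\zeta^2R/9}$. We can thus fix lists for which (6) holds and this probability is at most $10e^{-\zeta^2R/9}$.

*Step 5: removing exceptional tasks.* Let $\rho_u=\rho_{r,P^u}$. Define the *error* of a list entry as $1/T$ times the expected number of suboptimal pulls of $\rho_u$ after time $(1-\zeta)T$ on the corresponding task. By cyclic symmetry of the answer arms, it does not depend on $u$. By property 3 of Lemma 2, its average over entries is at most $20e^{-\zeta^2R/9}$.

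Delete all entries with error above $\zeta/16$, and redefine $\mu_j$ and $P^u$ accordingly. Keep the policies $\rho_u$ unchanged. Each list loses at most a fraction $320B\zeta^{-1}e^{-\zeta^2R/9}$ of its entries. With (6), this gives

$$\mathrm{TV}_L(\mu_j,\mu)\le\tau:=e^{-\zeta^2R/10}.$$

All gaps are at most $\Delta+\gamma\le(1+\zeta/8)\Delta$. On every task in the support of $P^u$, the regret of $\rho_u$ is therefore at most

$$(1+\zeta/8)(1-15\zeta/16)\Delta T\le(1-13\zeta/16)\Delta T.$$

Lemma 2 supplies a warm start $\pi_u$ with regret at most $(1-3\zeta/4)\Delta T$ on these tasks. Distributions in a KL ball around $P^u$ are supported on these tasks, so $V(\pi_u)\le(1-3\zeta/4)\Delta T$ at all radii.

*Step 6: the excess regret.* If $n\le e^{\zeta^2R/20}$, then $1/B+n\tau\le\zeta/8$. Also $2\Delta\sqrt{T/B}=\zeta/8$. Lemma 1 with $p=0$ gives a $u$ for which

$$\mathbb EV(\widehat\rho)\ge\mathbb E\,\mathrm{BR}_T(P^u;\widehat\rho)\ge(1-\zeta/4)\Delta T.$$

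The excess over the candidates $(\pi_u)_u$ is at least $\zeta\Delta T/2\ge c\varepsilon^2\sqrt{AT}$. Since $\zeta^2R/20\ge c\varepsilon^6A$, the theorem follows. □

### B.5 The Limit of Extrapolation

**Proof of Theorem 2.** Set

$$d=\Big\lfloor\frac{A-1}2\Big\rfloor,\quad B=1+\lceil d/6\rceil,\quad H=\Big\lfloor\Big(\frac T{4T_\star}\Big)^{1/8}\Big\rfloor,\quad q=\Big\lceil H^{-3}\sqrt{T/A}\Big\rceil.$$

Take $b=1/2$, $\Delta=\frac1{16}\sqrt{B/T}$ and $\alpha=1/25$. Then $d\ge A/4$, $B\ge\max\{2,A/24\}$ and $d+B\le A$. The hypothesis $T\ge CT_\star$ lets us assume that $H$ exceeds any required absolute constant. Since $T_\star\ge A$,

$$2H\le2H\sqrt{T_\star/A}\le q\le2H^{-3}\sqrt{T/A}.\tag{7}$$

*Step 1: encoding the label in bits.* By the entropy bound, a Hamming ball of radius $\alpha d$ in $\mathbb F_2^d$ has at most $2^{d/4}$ points. Choose $s=\lceil d/2\rceil$ vectors successively, each at distance more than $\alpha d$ from the span of its predecessors. This is possible because $2^{s-1}2^{d/4}<2^d$.

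Let $\Gamma$ have these vectors as rows. Every nontrivial sum of rows has weight more than $\alpha d$. Hence, under the uniform law on any coset $\{x:\Gamma x=z\}$, any set of at most $\alpha d$ coordinates is uniformly distributed.

Next choose $z_j\in\mathbb F_2^s$, for $j\in\mathbb Z_B$, so that no difference of two of them equals $\Gamma x$ with $x$ of weight at most $\alpha d$. A greedy choice works because $B-1<1+d/6\le2^{d/4}$, so that $(B-1)2^{d/4}<2^s$. The cosets $\mathcal C_j=\{x:\Gamma x=z_j\}$ are at pairwise distance more than $\alpha d$.

*Step 2: encoding a bit in a mean.* For integers $-4q<i\le4q$, define

$$\xi_i=\frac{\pi i}{4q},\qquad v_i=\frac{1+\sin(\xi_i-\xi_H)}2,\qquad J(\xi)=\Big(\frac{\sin(q\xi/2)}{q\sin(\xi/2)}\Big)^6.$$

Let $\nu_0$ and $\nu_1$ be the laws on even and odd indices, respectively, with weights proportional to $J(\xi_i)$.

Each parity class is an equally spaced grid of $4q$ angles, so it integrates trigonometric polynomials of degree below $4q$ exactly. The degree of $J$ is $3(q-1)$. The two normalizing constants are therefore equal, and the moments of $v_i$ under $\nu_0$ and $\nu_1$ agree up to degree $q$.

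The common normalizing constant is at least $J(0)=1$. Hence both laws give index $i\neq0$ mass at most $(4/|i|)^6$. Call $i$ an *outlier* if $|i|>H$. Then

$$\omega:=\max_{x\in\{0,1\}}\mathbb E_{\nu_x}\big[|i|\mathbf 1\{|i|>H\}\big]\le CH^{-4},$$

and $\omega$ also bounds the probability of an outlier.

For non-outliers, (7) gives $\xi_i-\xi_H\in[-\pi/4,0]$. Their values $v_i$ lie in $(0,1/2]$, are within $H/q$ of $1/2$, and are at least $1/(4q)$ apart. For outliers, $|v_i-1/2|\le|i|/q$.

*Step 3: the signal laws.* Let $k$ be the largest even integer at most $\alpha d/2$, and put

$$Q(z)=\prod_{l=1}^k(1-z/l).$$

Then $Q(0)=1$, and $Q(z)=\binom{z-1}k\ge0$ for integers $z\ge1$.

Draw $x$ uniformly from $\mathcal C_j$, and then draw $i_a\sim\nu_{x_a}$ independently. Let $Z$ count the outliers. Reweight this joint law by $Q(Z)$ and normalize. Define $\mu_j$ as the resulting law of $(v_{i_1},\dots,v_{i_d})$.

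We claim that all $\mu_j$ have the same moments up to total degree $D=\alpha dq/2$. The weight $Q(Z)$ is a linear combination of products of at most $k$ outlier indicators. A monomial of degree at most $D$ has at most $\alpha d/2$ exponents above $q$. Before reweighting, the conditional expectation given $x$ of such a product times such a monomial therefore depends on at most $\alpha d$ bits, by Step 2. By Step 1, its average does not depend on $j$. The constant monomial covers the normalizing constant, which proves the claim.

*Step 4: outliers are rare on all arms at once.* Let $O=\sum_a|i_a|\mathbf 1\{|i_a|>H\}$. When $i_a$ is an outlier, $Q(Z)$ counts the $k$-subsets of the other outliers. Before reweighting and conditionally on $x$, independence gives

$$\mathbb E[Q(Z)O]\le d\binom{d-1}k\omega^{k+1}\le4^d\omega^{k+1},\qquad \mathbb EQ(Z)\ge(1-\omega)^d\ge2^{-d}.$$

Since $d<100(k+1)$, after reweighting and for large $H$ we have

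$$\mathbb P(Z>0)\le\mathbb EO\le(8^{100}\omega)^{k+1}\le CH^{-4}.\tag{8}$$

*Step 5: regret of a procedure.* By (7),

$$D\ge\frac{H}{100}\sqrt{AT_\star}\ge30\sqrt{L\big(A+\min\{L,\log n\}\big)}.$$

Apply (2) with $\mu=\mu_0$, padding the signal with constant coordinates. If $\log n\ge L$, we may take $\tau=0$. Otherwise we may take $\tau=e^{-25(A+\log n)}$. In both cases $n\tau\le1/16$, and (8) allows $p=1/16$. Lemma 1 gives regret at least $\Delta T/4\ge\sqrt{AT}/320$ for some $u$.

*Step 6: regret of the warm start.* Let $r=Hq^2$, and let $\nu$ be the law of the task under $P^u$ given $Z=0$. The regret of $\rho_{r,\nu}$ on a task is at most

$$T\big(\vartheta^\star-\tfrac12-\Delta\big)+\mathbb E\sum_{t\le T}\big(\tfrac12+\Delta-\vartheta_{A_t}\big)_+.$$

The first term is at most $TO/q$. By (8), its expectation is at most $C\sqrt{AT}/H$.

A signal arm contributes to the sum only if its mean is at most $3/4$. It is then pulled at most $4r$ times in expectation. By (7) and (8), the signal arms contribute at most

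$$4r\Big(d\Delta+\frac{dH+\mathbb EO}q\Big)\le\frac{C\sqrt{AT}}H.$$

It remains to count pulls of wrong answer arms, each of which contributes $\Delta$. Condition on $Z=0$. A completed reading phase contains the first $r$ rewards of every signal arm. Round their average to the nearest non-outlier value $v_i$, and record the parity of $i$. By Hoeffding's inequality, each parity is wrong with probability at most $2e^{-H/32}$.

By Markov's inequality, more than $\alpha d/2$ parities are wrong with probability at most $100e^{-H/32}$. Otherwise the nearest coset identifies $j$. Property 3 of Lemma 2 now bounds the contribution of the answer arms by

$$\Delta T\big(\mathbb P(Z>0)+200e^{-H/32}\big)\le\frac{C\sqrt{AT}}H.$$

Adding the three contributions and using property 2 gives a warm start $\pi_u$ with regret at most $C\sqrt{AT}/H$, as required. □

### B.6 The Upper Bound and the Three Regimes

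**Proof of Theorem 3.**

*Step 1: regret as the value of one policy.* Choose an integer $T'$ with $T\le T'\le CT/\eta^2$ and $49\sqrt{A/T'}\le\frac\eta8\sqrt{A/T}$. Consider running MOSS for $T'$ rounds and then $\pi_\varphi$, started afresh, for $T$ rounds. Let $g^\varphi(\vartheta)$ be the expected average reward of the first run minus that of the second. Then

$$\big|Tg^\varphi(\vartheta)-\mathrm{BR}_T(\vartheta;\pi_\varphi)\big|\le\tfrac\eta8\sqrt{AT}.$$

Apply Lemma 3 to $g^\varphi$ with $N=T'+T$ and $U=10\sqrt{A(A+\log(8T/\eta))}$. By (1), the pieces outside $\mathcal K=\{k:|k|\le U\}$ have total norm at most $\eta/(8T)$.

*Step 2: the logs.* Put $D=(U+2A)s\le C_\eta\sqrt{\bar AT}$. The hypothesis on $L$ ensures that $l:=\lfloor L/D\rfloor\ge2$. For each task, draw $k$ uniformly from $\mathcal K$ and pull arm $a$ exactly $l(k_a+2)s$ times. This uses at most $L$ pulls.

Applying Lemma 4 in one coordinate after another gives an unbiased estimator of $g_k^\varphi(\vartheta)$ of magnitude at most

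$$\|g_k^\varphi\|\,3^Ae^{2D/l}\le9^Ae^{4D^2/L}.$$

Multiply it by $|\mathcal K|\le2^{U+A}$. The result is unbiased for $\sum_{k\in\mathcal K}g_k^\varphi(\vartheta)$. Since $T\ge L$, its magnitude is at most some $W\le\exp(C_\eta\bar AT/L)$.

*Step 3: selection.* Let $\widehat c_m(\varphi)$ be $T$ times the average of these estimates in subgroup $m$. Hoeffding's lemma bounds the expected largest sampling error by $TW\sqrt{2\log(2M|\Phi|)/n}$. This is at most $\eta/8$ under the hypothesis on $n$, because $T\le e^{\bar A}$. With Step 1,

$$\mathbb E\max_{m,\varphi}\big|\widehat c_m(\varphi)-c_m(\pi_\varphi)\big|\le\tfrac{3\eta}8\sqrt{AT}.$$

The supremum over $\mathbf w$ is $1$-Lipschitz in the subgroup costs for the maximum norm. The candidate minimizing the estimated objective therefore has excess regret at most twice this bound. □

**Proof of Corollary 1.** For $L=T$, run each candidate on $n'=\lceil2T\log(2A)/(\eta^2A)\rceil$ tasks and select the largest average total reward. The term $T\,\mathbb E\vartheta^\star$ is common to all candidates. Hoeffding's lemma bounds the excess regret by $T\sqrt{2\log(2A)/n'}\le\eta\sqrt{AT}$, and $An'=O(T\log A)$.

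The upper bound in the middle regime is Theorem 3, since $\bar A\le2A$.

For the lower bounds, Theorem 2 gives an absolute $c_1\in(0,1)$ such that the worst-case excess regret exceeds $\sqrt{AT}/1000$ whenever $T_\star\le2c_1T$. If $A\le L\le c_1\sqrt{AT}$, this condition holds for every $n$, which proves the last regime. If $A\le L\le c_1T$, it holds whenever $\log n\le c_1AT/L$. Finally, if $c_1T<L\le(1-\varepsilon)T$, Theorem 1 gives

$$\log n^\star\ge c\varepsilon^6A\ge c\,c_1\varepsilon^6\,AT/L.$$

These conclusions hold for every $\eta<\min\{1/1000,\ c\varepsilon^2\}$. □
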